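# Leadership in Monotonic Singleton Congestion Games: An Approximation Scheme and a Trichotomy for Multiple User Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *optimistic Stackelberg equilibria* in congestion games with monotonic costs, where a leader commits to a mixed strategy and many followers respond with a pure Nash equilibrium. With singleton actions, the problem is known to be easy for symmetric players, NP-hard for four classes of followers, and inapproximable for arbitrary action sets. We give a fully polynomial-time approximation scheme (FPTAS) for singleton games with any fixed number of classes, in which the followers' equilibrium is exact. We then classify these games by the graph that joins two classes when they share a resource. For every hereditary family of such graphs, the problem is polynomial if there are no edges, NP-hard with an FPTAS if there are edges but no long paths, and otherwise not in Poly-APX unless P = NP. For class–resource incidence graphs that are subdivisions of members of a minor-closed family, the boundary of approximability is bounded bridge-depth. Finally, we address an open problem on non-singleton leaders facing symmetric singleton followers. With monotonic costs, it is polynomial when the leader's actions have bounded size and NP-hard to approximate when they do not.

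## 1 Introduction

In a Stackelberg game, a *leader* commits to a possibly mixed strategy, and the *followers* respond after seeing it [von Stengel and Zamir, 2010]. The ability to randomize is central to the applications of this model, notably in security [Tambe, 2011]. We consider *optimistic Stackelberg equilibria* (OSEs), in which the followers select the *Nash equilibrium* (NE) that is best for the leader. With one follower, linear programming finds an OSE of a normal-form game [Conitzer and Sandholm, 2006]. With many followers, efficient algorithms need additional structure.

*Congestion games* are a natural source of such structure. Marchesi et al. [2018] solve the case of symmetric players, singleton actions and monotonic costs, where a pure commitment is optimal. Castiglioni et al. [2019] show that dropping either symmetry or monotonicity puts the problem outside Poly-APX, unless P = NP.

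Marchesi et al. [2019] prove the same for actions of size two. They also introduce an intermediate model, with singleton actions and $T$ *classes* of followers. They find the best pure commitment in polynomial time for fixed $T$, and prove that finding the best mixed commitment is NP-hard with four classes and monotonic costs. They point to the lack of a complete characterization of easy and hard instances. They also leave open the case of a non-singleton leader who randomizes against symmetric singleton followers.

The efficient algorithms in these works apply only when randomization is useless or forbidden. To our knowledge, no approximation guarantee is known for any of the NP-hard cases.

### Original Contributions

All our results assume monotonic costs. For singleton games, we give an FPTAS for the optimal mixed commitment with any fixed number of classes. Only the leader's cost is approximated: the followers play an exact NE.

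More generally, the complexity depends on how the classes overlap. Let the *class graph* join two classes that have a resource in common. For every family of class graphs closed under deleting vertices, we prove the following trichotomy (Theorem 4).

| Family of class graphs | Computing an OSE |
|---|---|
| No edges | Polynomial |
| Some edge, paths of bounded length | NP-hard, with an FPTAS |
| Arbitrarily long paths | Not in Poly-APX unless P = NP |

In particular, hardness starts at two classes. We also study the finer bipartite graph between classes and resources. On subdivisions of the members of a minor-closed family, an FPTAS exists exactly when the family has bounded *bridge-depth*, unless P = NP (Theorem 5).

The main tool is a structural property: a leader who has achieved a useful equilibrium with only part of her probability can always place the rest without harm (Lemma 1). This turns the equation defining a mixed strategy into a knapsack inequality.

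Finally, we answer the open question above for monotonic costs. Against one class of singleton followers, an exact OSE can be found in polynomial time if the leader's actions have bounded size (Theorem 6). Approximation is NP-hard for unbounded size, and also for size three with two classes (Theorem 7).

All proofs are in Appendix A.

## 2 Related Works

We use the model of Marchesi et al. [2019], which is the closest earlier work. Their dynamic program extends one by Ieong et al. [2005] and describes an NE through cost thresholds for each class. We use such thresholds too. Under a pure commitment they are entries of the cost tables, whereas under a mixed commitment they range over a continuum. Our two-class reduction simplifies their four-class one and keeps their choice of leader's costs, up to scaling.

Other works give the leader a different task. In Stackelberg scheduling [Roughgarden, 2004], she controls part of the traffic and minimizes the social cost. Brand et al. [2024] study how graph parameters affect the computation of a social optimum in atomic congestion games. Neither addresses the commitment of a self-interested player.

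We borrow several techniques. The reinsertion of followers in Lemma 1 adapts the existence arguments of Milchtaich [1996] and Ackermann et al. [2009] for player-specific games. Describing solutions of two-variable inequalities by paths and cycles, as in Lemma 3, goes back to Aspvall and Shiloach [1980] and Shostak [1981]. The rounding of the objective follows Ibarra and Kim [1975]. Bridge-depth was introduced by Bougeret et al. [2020] to characterize polynomial kernels for vertex cover.

## 3 Preliminaries

A *Stackelberg congestion game* (SCG) has $n$ players, one of whom is the leader $\ell$, and a set $R$ of $r$ resources. An action is a set of resources, and a player pays the sum of their costs. In a *Stackelberg singleton congestion game* (SSCG), each action is one resource. The leader's action set is $A_\ell$. The followers form classes $\mathcal T=\{1,\dots,T\}$, where class $t$ has $n_t\ge1$ members and a nonempty action set $A_t\subseteq R$.

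At congestion $j$, resource $i$ costs $c_{i,\ell}(j)$ to the leader and $c_{t,i}(j)$ to a follower of class $t$. Our algorithms allow costs to depend on the class. Our reductions use one function $c_i$ for all followers, as in the earlier works.

Costs are rational, zero at congestion zero, and *monotonic*, i.e., nondecreasing. They are given as tables up to congestion $n$, and $I$ denotes the input size. We extend the followers' costs to real arguments by linear interpolation, keeping them constant beyond $n$. We write $w_i(j)=c_{i,\ell}(j+1)$ and $[a]^+=\max\{a,0\}$.

A *configuration* $f$ gives the number $f_{t,i}$ of class-$t$ followers on each resource $i$. The *load* of $i$ is $\nu_i=\sum_t f_{t,i}$. If the leader uses $i$ with probability $x_i$, her cost is $\sum_i x_iw_i(\nu_i)$.

We call $y_i=\nu_i+x_i$ the *level* of $i$. A follower on $i$ has expected cost $c_{t,i}(y_i)$, and would pay the *entry cost* $c_{t,j}(y_j+1)$ by moving to another resource $j$. By monotonicity, $f$ is an NE for $x$ if and only if there are *thresholds* $\theta_t$ such that

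$$c_{t,i}(y_i)\le\theta_t\quad\text{whenever } f_{t,i}>0,\tag{1}$$

$$\theta_t\le c_{t,j}(y_j+1)\quad\text{for all } j\in A_t.\tag{2}$$

Unless thresholds are specified, $\theta_t$ is the largest cost paid in class $t$.

Every commitment admits a pure NE [Rosenthal, 1973; Milchtaich, 1996]. An OSE is a commitment together with an NE that minimizes the leader's cost, whose value we call OPT. An approximation algorithm must return a commitment and an exact NE for it. Membership in Poly-APX means that a ratio polynomial in $I$ is achievable in polynomial time.

The *access graph* has a vertex for each class and each resource, and joins $t$ to $i$ when $i\in A_t$. The *class graph* joins distinct classes $t,t'$ when $A_t\cap A_{t'}\ne\emptyset$. The leader appears in neither graph. All paths and cycles are simple, but need not be induced.

A *tree of bridges* in a graph is a subtree, possibly a single vertex, all of whose edges are bridges. The *bridge-depth* of the empty graph is zero, and that of a disconnected graph is the maximum over its components. For a connected graph, it is one plus the least bridge-depth obtainable by deleting the vertices of a tree of bridges. We use two facts from Bougeret et al. [2020, Sections 3 and 4].

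- **(B1)** Bridge-depth is at least treewidth and at most treedepth.
- **(B2)** For every $k$, a graph of sufficiently large bridge-depth contains disjoint connected vertex sets $S_0,\dots,S_k$ with at least two edges between any two consecutive sets.

## 4 An Approximation Scheme for $\mathcal T$-class SSCGs

We start with an example of why the leader randomizes. One follower chooses between $z$ and $a$, and another between $a$ and $h$. Let $c_z(j)=2(j-1)$, $c_a(j)=3(j-1)$ and $c_h(j)=4$. The leader would like to be alone on $z$. If she commits to $z$, the second follower enters $a$ and drives the first to $z$. If she moves probability $1/3$ to $a$, the second follower stays on $h$, the first stays on $a$, and $z$ is free.

Probability on a resource must thus be large enough to deter some followers and small enough to retain others. These two-sided bounds, together with $\sum_i x_i=1$, resemble an instance of subset sum, which would rule out approximation. Our first lemma removes this obstacle. A *partial commitment* is a vector $x\ge0$ supported on $A_\ell$ with $\sum_i x_i\le1$. Its NEs are defined by (1) and (2).

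**Lemma 1.** *In a monotonic SSCG, let $f$ be an NE for a partial commitment $x$, and let $z\in A_\ell$. In polynomial time, one can compute a commitment $x'$ and an NE $f'$ for it such that:*

1. *$x'_i\in\{0,x_i\}$ for every $i\ne z$;*
2. *$\nu'_i\le\nu_i$ whenever $x'_i>0$.*

This suggests charging all unused probability at the current cost of $z$. Define

$$\rho_z(x,f)=w_z(\nu_z)+\sum_i x_i\,[w_i(\nu_i)-w_z(\nu_z)]^+.$$

**Lemma 2.** *In a monotonic SSCG, OPT is the minimum of $\rho_z(x,f)$ over all $z\in A_\ell$, partial commitments $x$, and NEs $f$ for $x$. Any such triple can be converted in polynomial time into a commitment and an NE with leader's cost at most $\rho_z(x,f)$.*

Both $\rho_z$ and $\sum_i x_i$ are nondecreasing in $x$. We may therefore assume that $x$ is *minimal for $f$*, meaning that $f$ is an NE for $x$ and for no other partial commitment $x'\le x$. Let $\pi$ be the number of paths in the access graph, counted as vertex sequences and including the empty one.

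**Lemma 3.** *For a monotonic SSCG, one can compute finite sets $Y_i$, for $i\in R$, and $Y_t$, for $t\in\mathcal T$, in time polynomial in $I$ and $\pi$, with the following property. Whenever $x$ is minimal for $f$, we have $y_i\in Y_i$ and $\theta_t\in Y_t$ for all $i$ and $t$.*

It remains to search these sets. Suppose that every class has a list of thresholds and every resource has a list of pairs $(\nu_i,x_i)$, each pair with a weight in $\{0,\dots,\Lambda\}$. A choice of one entry per list is *feasible* if some configuration with the chosen loads satisfies (1) and (2).

**Lemma 4.** *Suppose that the access graph has bounded treewidth. For every total weight, one can find a feasible choice of that weight minimizing $\sum_i x_i$, along with its configuration, or report that none exists. The time is polynomial in $I$, $\Lambda$ and the encoding length of the lists.*

**Theorem 1.** *Consider monotonic SSCGs whose access graphs have bounded treewidth. A commitment and an NE with leader's cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in time polynomial in $I$, $\pi$ and $1/\epsilon$. An optimal pure commitment can be found in time polynomial in $I$.*

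**Corollary 1.** *Computing an OSE admits an FPTAS in monotonic SSCGs whose access graphs have bounded bridge-depth. This covers acyclic access graphs, class graphs with paths of bounded length, and, in particular, any fixed number of classes.*

## 5 Complexity Results on $\mathcal T$-class SSCGs

First, the FPTAS cannot be replaced by an exact polynomial-time algorithm, unless P = NP.

**Theorem 2.** *Computing an OSE in monotonic SSCGs is NP-hard with two classes. It is also NP-hard when the access graph is a path.*

Next, a long chain of classes can impose a second knapsack constraint through its thresholds. Together with the constraint on the total probability, this rules out approximation.

**Theorem 3.** *Computing an OSE in monotonic SSCGs is not in Poly-APX unless P = NP, even when the class graph is a path, the access graph has treewidth two, and the followers' costs are affine on positive congestions.*

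By Theorem 1, the best pure commitment in these games is easy to find. Their difficulty comes from randomization.

We can now state the two classifications. A graph family is *hereditary* if it is closed under deleting vertices.

**Theorem 4.** *Let $\mathcal G$ be a hereditary family, and consider monotonic SSCGs whose class graph belongs to $\mathcal G$.*

1. *If no graph in $\mathcal G$ has an edge, an OSE can be found in polynomial time.*
2. *If some graph in $\mathcal G$ has an edge and paths in $\mathcal G$ have bounded length, the problem is NP-hard and admits an FPTAS.*
3. *Otherwise, the problem is not in Poly-APX unless P = NP.*

Access graphs are bipartite. We allow edge subdivisions so that parity plays no role in their classification.

**Theorem 5.** *Let $\mathcal G$ be a minor-closed family containing a graph with an edge. Consider monotonic SSCGs whose access graph is a subdivision of a member of $\mathcal G$. Computing an OSE is NP-hard. It admits an FPTAS if $\mathcal G$ has bounded bridge-depth, and otherwise it is not in Poly-APX unless P = NP.*

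## 6 Complexity Results on SCGs with a Non-Singleton Leader

Now let the leader's actions be explicitly listed sets of resources, while the followers' actions remain singletons. Conditions (1) and (2) still apply, with $x$ the vector of marginal probabilities. The next lemma says that randomization is unnecessary when the followers have enough spare capacity.

**Lemma 5.** *Assume monotonic costs and singleton followers. Let $f$ be an NE for some commitment, and let $S\in A_\ell$. Suppose that no class other than $t$ can use a resource in $A_t\cup S$. For $i\in A_t$, let $\kappa_i$ be the largest integer $j\le n$ with $c_{t,i}(j)\le\theta_t$. Then $\kappa_i\ge\nu_i$. Moreover, if*

$$\sum_{i\in A_t\setminus S}(\kappa_i-\nu_i)\ge|S|-1,\tag{3}$$

*the pure commitment to $S$ has an NE with $\nu'_i\le\nu_i$ for all $i\in S$.*

With one class and small actions, few configurations violate (3), and they can be enumerated.

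**Theorem 6.** *For every fixed $d$, an OSE can be found in polynomial time in monotonic SCGs with one class of singleton followers and leader's actions of size at most $d$.*

Neither the bound on the size nor the restriction to one class can be dropped.

**Theorem 7.** *In monotonic SCGs with singleton followers, deciding whether $\mathrm{OPT}=0$ is NP-hard in each of the following cases:*

1. *two classes with disjoint action sets, and leader's actions of size three;*
2. *one class, and leader's actions of unrestricted size.*

*Hence, neither case has a polynomial-time approximation with any finite ratio, unless P = NP.*

## 7 Discussion and Future Works

In monotonic singleton games, near-optimal mixed commitments can be computed against any number of followers from a fixed number of classes. Theorems 4 and 5 determine how far this extends within their respective graph families.

The other assumptions of the FPTAS are also needed. Approximation is NP-hard with one class and non-monotonic costs [Castiglioni et al., 2019], with one class of followers whose actions have size at most two [Marchesi et al., 2019], and with two classes and a non-singleton leader (Theorem 7).

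The degree of our running time grows with the number of classes, and we do not know whether this is necessary. Future works could also address pessimistic equilibria, and leader's actions of size two against a fixed number of classes.

## A Omitted Proofs

### Proof of Lemma 1

We modify $x$ and maintain a number $q_i$ of *seats* on each resource, initially $q_i=\nu_i$. During the procedure, levels are $y_i=q_i+x_i$, even if some seats are vacant.

A class-$t$ follower on $i$ is *content* if $c_{t,i}(y_i)\le c_{t,j}(y_j+1)$ for all $j\in A_t$. She is *settled* if $c_{t,i}(y_i+1)\le c_{t,j}(y_j+1)$ for all $j\in A_t$. Both properties survive increases in the levels of other resources. A settled follower is content, and stays content if her own level rises by at most one. Initially, everyone is content.

*Phase 1.* Remove all followers from $z$, leaving their seats vacant. While some follower $p$, of class $t$, is unplaced, choose $j\in A_t$ minimizing $c_{t,j}(y_j+1)$ and proceed as follows.

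- (a) If $j=z$, place $p$ there.
- (b) If $j\ne z$ holds an unsettled follower, give her seat to $p$. The displaced follower becomes unplaced.
- (c) Otherwise, add a seat to $j$, place $p$ on it, and set $x_j=0$.

With respect to the levels before the step, $p$ is settled on $j$. Only step (c) changes a level. It raises $y_j$ by an amount in $[0,1]$, at a time when everyone on $j$ is settled. Thus, all placed followers remain content, and all followers on $z$ remain settled.

Steps (a) and (c) reduce the number of unplaced followers, so they occur $\nu_z$ times in total. In particular, the seats on $z$ suffice. Step (b) reduces the number of placed unsettled followers, so it occurs at most $n$ times in a row.

*Phase 2.* Increase $x_z$ until $\sum_i x_i=1$. The increase is at most one, so everyone remains content. From now on, $x$ is fixed.

*Phase 3.* While some resource $j$ has a vacant seat, proceed as follows.

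- If a follower of some class $t$ with $j\in A_t$ is on a resource $i$ with $c_{t,j}(y_j)<c_{t,i}(y_i)$, move her to the vacant seat. No level changes and her cost falls, so everyone remains content.
- Otherwise, delete the seat. Followers on $j$ pay no more than before. For any other follower with access to $j$, the new entry cost is the old value $c_{t,j}(y_j)$, which is at least what she pays. Again, everyone remains content.

There are at most $n$ deletions. Between two deletions the levels are fixed, so each follower moves at most $r$ times. At the end, seats and loads coincide, and the configuration is an NE.

The first assertion holds by construction. For the second, seats are added only to resources other than $z$ whose probability is set to zero. ∎

### Proof of Lemma 2

Apply Lemma 1 to the triple. Since $\sum_i x'_i=1$ and the leader's costs are monotonic,

$$\sum_i x'_iw_i(\nu'_i)\le\sum_i x'_iw_i(\nu_i)=w_z(\nu_z)+\sum_{i\ne z}x'_i\big(w_i(\nu_i)-w_z(\nu_z)\big)\le\rho_z(x,f).$$

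Conversely, take an OSE $(x,f)$, and let $z$ minimize $w_i(\nu_i)$ over the support of $x$. Then $\rho_z(x,f)=\mathrm{OPT}$. ∎

### Proof of Lemma 3

*Construction.* Associate two maps with each edge $\{t,i\}$ of the access graph:

$$\psi_{i,t}(y)=c_{t,i}(y),\qquad \psi_{t,i}(\theta)=\min\{y\in[0,n]:c_{t,i}(y+1)\ge\theta\}.$$

Here $y\in[0,n]$, $\theta\ge0$, and the minimum of the empty set is $n$. Each map is nondecreasing, and its domain splits into $O(n)$ intervals, called *pieces*, on which it is affine. Pieces may be single points.

For an oriented path, or an oriented cycle with a starting vertex, compose these maps along its edges. A one-vertex path gives the identity. The preimage of an interval under a nondecreasing map is an interval, so the numbers of pieces at most add up under composition. Hence, every composed map has $O(n(r+T))$ pieces, has coefficients of polynomial length, and can be computed in polynomial time.

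For each vertex $v$, let $Z_v$ consist of:

- the integers $0,\dots,n$ if $v$ is a resource, or all cost-table entries of $v$ if it is a class;
- for every oriented cycle starting at $v$, each fixed point of its map that is the only fixed point in its piece.

The second item includes all isolated fixed points, since an affine piece with two fixed points is the identity.

Let $Y_v$ contain the images of $Z_u$ under the maps of all paths from $u$ to $v$, for all $u$. There are at most $\pi$ paths and at most $\pi$ oriented cycles with a starting vertex. Backtracking enumerates them, so the construction takes the stated time.

*Correctness.* Let $x$ be minimal for $f$. Write $\omega_i=y_i$ for resources and $\omega_t=\theta_t$ for classes. Form a digraph with the following arcs:

- $i\to t$, if $f_{t,i}>0$ and (1) is tight;
- $t\to j$, if $j\in A_t$, (2) is tight, $y_j$ is not an integer, and $c_{t,j}$ has positive slope at $y_j+1$.

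Every arc $u\to v$ satisfies $\omega_v=\psi_{u,v}(\omega_u)$, and every class has an entering arc. An arc $t\to j$ implies $c_{t,j}(y_j)<\theta_t$, so there are no opposite arcs. Directed cycles are therefore cycles of the access graph.

Call $v$ a *seed* if $\omega_v\in Z_v$. It suffices to show that every vertex is reachable from a seed. Suppose not. No arc goes from a reachable vertex to an unreachable one. Thus, the unreachable vertices contain a strongly connected component $W$ that no arc enters from outside. It contains a resource, since every class has an entering arc.

No vertex of $W$ is a seed. Its resources therefore have non-integer levels, and hence positive probabilities. For an arc $i\to t$ in $W$, the slope of $c_{t,i}$ at $y_i$ is positive, since otherwise $\theta_t$ would be a table entry. Consequently, for every arc $u\to v$ in $W$, the map $\psi_{u,v}$ is affine near $\omega_u$, with some slope $\gamma_{uv}>0$.

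The product of these slopes around any directed cycle in $W$ is one. Otherwise, the value at its starting vertex would be an isolated fixed point, making that vertex a seed. The product is then one on every closed walk. Fix a root in $W$, and let $d_v>0$ be the product along a walk from the root to $v$. This is well defined, because any two such walks can be closed by the same return walk. We have $d_v=\gamma_{uv}d_u$ on every arc in $W$.

For small $\delta>0$, decrease $\omega_v$ by $\delta d_v$ for all $v\in W$, keeping $f$ fixed. Probabilities remain nonnegative and slack inequalities remain valid. Consider the tight ones.

- A tight inequality (1) can fail only if $t\in W$. Then $i\to t$ is an arc, so $i\in W$, and equality is preserved.
- A tight inequality (2) can fail only if $j\in W$ and the slope at $y_j+1$ is positive. Then $t\to j$ is an arc, so $t\in W$, and equality is preserved.

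Thus, $f$ is an NE for a smaller partial commitment, a contradiction. ∎

### Proof of Lemma 4

Compute a nice tree decomposition of bounded width, with empty root and leaf bags, in which each edge is introduced exactly once [Cygan et al., 2015, Chapter 7]. A state at a node records:

- the chosen list entry of each vertex in the bag;
- for each such vertex, a counter in $\{0,\dots,n\}$, equal to the sum of $f_{t,i}$ over its edges introduced so far;
- the total weight of the resources already forgotten.

The value of a state is the least possible sum of $x_i$ over the forgotten resources. Leaves have weight and value zero. The transitions are as follows.

- *Introduce a vertex.* Choose its entry and set its counter to zero.
- *Introduce an edge $\{t,i\}$.* Check (2), choose $f_{t,i}$ subject to (1), and add it to both counters.
- *Forget a class $t$.* Require its counter to equal $n_t$.
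- *Forget a resource $i$.* Require its counter to equal $\nu_i$. Add its weight to the total and $x_i$ to the value.
- *Join.* Combine states with the same entries, adding their counters, weights and values.

Every constraint is checked, and forgotten vertices affect the remaining constraints only through the counters. The root therefore gives the required minima, and backtracking gives the configurations. If lists have at most $L$ entries and bags at most $k$ vertices, each node has at most $(L(n+1))^k(r\Lambda+1)$ states. ∎

### Proof of Theorem 1

By Lemma 2 and compactness, there is a triple $(z,x^*,f^*)$ with $\rho_z(x^*,f^*)=\mathrm{OPT}$ and $x^*$ minimal for $f^*$.

Give class $t$ the list $Y_t$. Give resource $i$ all pairs with $\nu_i\in\{0,\dots,n-1\}$, $x_i\in[0,1]$ and $\nu_i+x_i\in Y_i$, requiring $x_i=0$ if $i\notin A_\ell$. By Lemma 3, these lists contain the optimal triple's entries.

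Enumerate $z$ and $\nu_z$, and restrict the list of $z$ to that load. Each pair now has an *excess* $e_i=x_i[w_i(\nu_i)-w_z(\nu_z)]^+$. Enumerate a value $E$ among the excesses in the lists, and discard the pairs with larger excess. Give each remaining pair weight $\lceil re_i/(\epsilon E)\rceil\le\lceil r/\epsilon\rceil$, or weight zero if $E=0$. Use Lemma 4 to find a feasible choice of least weight with $\sum_i x_i\le1$, and convert it by Lemma 2. Return the best result.

Consider the iteration with the optimal $z$ and $\nu_z$, and with $E=\max_i e_i^*\le\mathrm{OPT}$. Rounding adds less than one to each weight, so the selected choice satisfies $\sum_i e_i\le\sum_i e_i^*+\epsilon E$. The resulting cost is at most $(1+\epsilon)\mathrm{OPT}$.

For pure commitments, enumerate $z$ and $\nu_z$. Test feasibility by Lemma 4, with $x_z=1$, all other probabilities zero, arbitrary loads on the other resources, and the table entries as thresholds. ∎

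### Proof of Corollary 1

Let $\pi_b$ be the largest number of paths in a graph with at most $V$ vertices and bridge-depth at most $b$. Then $\pi_0=1$. For $b\ge1$, delete a tree of bridges from each component so that the bridge-depth becomes at most $b-1$.

The only path between two vertices of such a tree is the one inside it. Every path thus consists of a path in the remaining graph, a subpath of a deleted tree, and another path in the remaining graph, each possibly empty. Hence,

$$\pi_b\le(V^2+1)\pi_{b-1}^2,\qquad\text{and so}\qquad\pi_b\le(V^2+1)^{2^b-1}.\tag{4}$$

By (B1), Theorem 1 gives an FPTAS.

Forests have bridge-depth one. If the class graph has no path on $k$ vertices, the access graph has no path on $2k$ vertices. A depth-first search forest then shows that its treedepth is less than $2k$, and (B1) applies. ∎

### Proof of Theorem 2

Our reductions use two NP-complete problems [Garey and Johnson, 1979; Castiglioni et al., 2019].

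**Definition.** Given positive integers $s_1,\dots,s_m$ with even sum $2X$, PARTITION asks for a set $U$ of indices with $\sum_{k\in U}s_k=X$. In $K$-PARTITION, a positive integer $K\le m/2$ is also given, and $|U|=K$ is required.

*Mapping.* Take an instance of $K$-PARTITION. We may assume $s_k\le X$ for all $k$. Let $\beta=1/(4K)$ and $\tau_k=\beta s_k/X\le1/4$.

Both games below contain resources $z,a_1,\dots,a_m$, with $c_z(j)=(j-1)/(1-\beta)$. The leader may use every resource. She pays $(2X-s_k)/\tau_k\ge4KX$ on $a_k$, zero when alone on $z$, and $4KX$ in all other cases. We will verify two properties, where *empty* means without followers.

- **(P1)** If $U$ is a solution, the commitment with $x_z=1-\beta$ and $x_{a_k}=\tau_k$ for $k\in U$ has an NE leaving $z$ empty.
- **(P2)** If an NE leaves $z$ empty, then $x_z\ge1-\beta$, and $x_{a_k}\ge\tau_k$ for at least $K$ indices.

They imply that $\mathrm{OPT}\le2KX-X$ exactly on yes-instances.

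*If.* The commitment in (P1) costs $\sum_{k\in U}(2X-s_k)=2KX-X$.

*Only if.* A cost of at most $2KX-X$ requires $z$ to be empty. Let $U$ consist of $K$ indices from (P2). Then $\sum_{k\in U}\tau_k\le\beta$, so $\sum_{k\in U}s_k\le X$. The cost is at least $2KX-\sum_{k\in U}s_k$, which gives the reverse inequality.

*Two classes.* Class 1 has $K$ followers with actions $\{z,a_1,\dots,a_m\}$. Class 2 has $2m+1$ followers with actions $\{h,a_1,\dots,a_m\}$. Let $c_h(j)=4$ and $c_{a_k}(j)=1+3(j-1-\tau_k)$.

For (P1), put one class-1 follower on each $a_k$ with $k\in U$, two class-2 followers on every other $a_k$, and the rest on $h$. Conditions (1) and (2) hold with $\theta_1=1$ and $\theta_2=4$.

For (P2), we have $\theta_1\le x_z/(1-\beta)\le4/3<c_{a_k}(2)$. The class-1 followers are thus alone on $K$ distinct resources. Since $\theta_2\le4<c_{a_k}(3)$, some class-2 follower uses $h$, and $\theta_2=4$. On each of those $K$ resources, (2) gives $x_{a_k}\ge\tau_k$. Then $\theta_1\ge1$, and so $x_z\ge1-\beta$.

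*A path.* Let the resources, in order, be $(e_0,\dots,e_{2m+1})=(z,g,a_1,b_1,\dots,a_m,b_m)$. For $1\le j\le2m+1$, class $j$ has $M=m+1$ followers with actions $\{e_{j-1},e_j\}$. Class $2m+2$ has $K$ followers whose only action is $b_m$. The costs are:

| Congestion | $g$ | $a_k$ | $b_k$ |
|---|---|---|---|
| $1,\dots,M$ | $1$ | $0$ | $0$ |
| $M+1$ | $2$ | $4k$ | $4k+\tau_k$ |
| $\ge M+2$ | $2$ | $4k+1$ | $4k+2$ |

Let $F_j$ be the number of class-$j$ followers on $e_{j-1}$. When $z$ is empty,

$$F_j=\sum_{1\le l<j}(\nu_{e_l}-M),\qquad F_{2m+2}=K.\tag{5}$$

For (P1), give $b_k$ load $M+1$ for $k\in U$, and give every other resource except $z$ load $M$. Equation (5) realizes these loads with $0\le F_j\le K$. Followers on $g$ pay $1$, which is the entry cost of $z$ and less than that of $a_1$. Followers on $a_k$ pay at most $4k\tau_k\le k$, which is below the entry costs of both neighbors. Followers on $b_k$ pay zero if $k\notin U$. Otherwise, they pay $4k+\tau_k$, which is the entry cost of $a_k$ and less than that of $a_{k+1}$, if it exists. Thus, this is an NE.

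For (P2), we prove by induction on $j\ge1$ that $\nu_{e_j}\le M$, except that $b_k$ may have load $M+1$ when $x_{a_k}\ge\tau_k$. By (5), the induction hypothesis gives $F_j\le m<M$, so class $j$ uses $e_j$.

- If $j=1$, then $1\le\theta_1\le x_z/(1-\beta)<2$. Thus, $\nu_g\le M$ and $x_z\ge1-\beta$.
- If $j=2k$, the preceding resource never costs more than $4k-2$. Thus, $\nu_{a_k}\le M$.
- If $j=2k+1$, then $\theta_j\le c_{a_k}(M+1+x_{a_k})=4k+x_{a_k}$. Thus, $\nu_{b_k}\le M+1$, with equality only if $x_{a_k}\ge\tau_k$.

Since $F_{2m+2}=K$, at least $K$ resources $b_k$ have load $M+1$. ∎

### Proof of Theorem 3

*Mapping.* Given a PARTITION instance of encoding length $L$, set

$$B=2mX+1,\qquad Q=BX+2mX=B(X+1)-1,\qquad D=2^{L+2}Q,\qquad\beta=Q/D.$$

The resources are $z,g,h$, and a pair $u_k,v_k$ for each $1\le k\le m$. The classes, numbered from zero, are:

| Class | Followers | Actions |
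|---|---|---|
| $0$ | 1 | $z,g$ |
| $1$ | 1 | $g,u_1,v_1$ |
| $2\le k\le m$ | 3 | $u_{k-1},v_{k-1},u_k,v_k$ |
| $m+1$ | 3 | $u_m,v_m,h$ |

The class graph is a path. The access graph is a chain of four-cycles with a path attached at each end, so its treewidth is two. For $j\ge1$, let

$$c_z(j)=\frac{j-1}{1-\beta},\qquad c_g(j)=1+(j-1)(D+X-1),\qquad c_h(j)=(m+1)D,$$

$$c_{u_k}(j)=(k+1)D+(j-2)(D-s_k),\qquad c_{v_k}(j)=(k+1)D+(j-2)D-Bs_k.$$

Since $Bs_k\le2Q$ and $D\ge4Q$, all costs are nonnegative and monotonic. Moreover, for $i\in\{u_k,v_k\}$,

$$kD+Q<c_i(2)\le(k+1)D,\qquad c_i(3)>(k+1)D+Q.\tag{6}$$

The leader may use every resource except $g$. She pays $\beta$ when alone on $z$, and $1$ in all other cases. We show that some commitment has an NE leaving $z$ empty if and only if the PARTITION instance has a solution.

*If.* Let $U$ be a solution. Set $\sigma_k=\sum_{j\in U,\,j\ge k}s_j$, $\theta_0=1$, and $\theta_k=kD+\sigma_k$ for $1\le k\le m+1$. These thresholds increase with $k$.

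Let $i_k=u_k$ if $k\in U$, and $i_k=v_k$ otherwise. Put one class-$k$ follower on $i_k$ and two class-$(k+1)$ followers on the other resource of the pair. Put the class-0 follower on $g$ and the remaining class-$(m+1)$ follower on $h$. Set

$$x_{u_k}=\frac{\sigma_{k+1}}{D-s_k}\quad(k\in U),\qquad x_{v_k}=\frac{\sigma_{k+1}+Bs_k}{D}\quad(k\notin U).$$

As $\sigma_{k+1}\le X$ and $D-s_k\ge D/2$, these probabilities sum to at most $(2mX+BX)/D=\beta$. Put the remaining probability on $z$.

The follower on $i_k$ pays $\theta_k$, and its entry cost is $\theta_{k+1}$. By (6), the other resource of the pair costs its users at most $\theta_{k+1}$, and its entry cost exceeds $\theta_{k+1}$. Resource $g$ costs $\theta_0$ and has entry cost $D+X=\theta_1$. Resource $h$ always costs $\theta_{m+1}$, and the entry cost of $z$ is at least $1$. Thus, (1) and (2) hold. The leader pays at most $2\beta$.

*Only if.* Suppose that an NE leaves $z$ empty. The class-0 follower is on $g$ and pays at most $x_z/(1-\beta)\le4/3$. She is therefore alone there, and $x_z\ge1-\beta$. In particular, $\sum_{i\ne z}x_i\le\beta$ and $\theta_1\le c_g(2)=D+X$.

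We claim that, for $1\le k\le m+1$, we have $\theta_k\le kD+Q$ and class $k$ uses some $i_k\in\{u_k,v_k\}$, or uses $h$ if $k=m+1$. This holds for $k=1$. Suppose it holds for $k\le m$. By (6), the follower on $i_k$ is alone. Therefore,

$$\theta_{k+1}\le c_{i_k}(2+x_{i_k})\le(k+1)D+Q.\tag{7}$$

By (6), at most two class-$(k+1)$ followers use the other resource of the pair. The third uses the next pair, or $h$, proving the claim.

Let $U=\{k:i_k=u_k\}$. Set $d_k=s_k$ for $k\in U$, and $d_k=0$ otherwise. The slope of $c_{i_k}$ is $D-d_k$, so (7) gives

$$\theta_k\ge c_{i_k}(1+x_{i_k})\ge\theta_{k+1}-D+d_k.$$

Since $\theta_{m+1}\ge(m+1)D$, we obtain $\theta_k\ge kD$ for all $k\ge1$, and $\theta_1\ge D+\sum_{k\in U}s_k$. Hence, $\sum_{k\in U}s_k\le X$.

For $k\notin U$, inequality (7) and $\theta_{k+1}\ge(k+1)D$ give $x_{v_k}\ge Bs_k/D$. Summing, $B\sum_{k\notin U}s_k\le Q<B(X+1)$. Hence, $\sum_{k\notin U}s_k\le X$ as well, and $U$ is a solution.

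In conclusion, $\mathrm{OPT}\le2^{-L-1}$ on yes-instances and $\mathrm{OPT}=1$ on no-instances. The game has size polynomial in $L$, so any polynomial approximation ratio would distinguish the two cases for large $L$. ∎

### Proof of Theorem 4

For case 1, take an OSE and a resource $z$ in its support with the least leader's cost. If no class can use $z$, committing to $z$ is optimal. Otherwise, Lemma 5 applies with $S=\{z\}$, for which (3) always holds, and gives the same conclusion. The access graph is a forest, so Theorem 1 finds the best pure commitment.

In case 2, $\mathcal G$ contains the graph consisting of one edge. Apply Theorem 2 and Corollary 1.

For case 3, we use the theorem of Galvin et al. [1982], combined with Ramsey's theorem: for every $k$, a graph with a sufficiently long path contains an induced $k$-vertex path, a clique $K_k$, or an induced $K_{k,k}$. Thus, $\mathcal G$ contains all paths, all cliques, or all complete bipartite graphs. Each of these families has a member on $m+2$ vertices with a Hamiltonian path.

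Place the classes of the game in Theorem 3 along that path. For every other edge, add a resource available only to its two classes, with a constant cost larger than all existing cost entries. No NE uses a new resource, and no follower gains by moving to one. The NEs and OPT are unchanged, and the class graph now belongs to $\mathcal G$. ∎

### Proof of Theorem 5

Every path with an edge is a subdivision of a single edge, so Theorem 2 gives NP-hardness.

Suppose that $\mathcal G$ has bounded bridge-depth, and let a $V$-vertex access graph be a subdivision of $H\in\mathcal G$. Subdivision does not increase treewidth. Moreover, a path is determined by its endpoints and the sequence of vertices of $H$ that it visits, which is a path of $H$. The number of paths is thus at most $V^2+1$ times that of $H$. By (B1) and (4), Theorem 1 gives an FPTAS.

Otherwise, (B2) supplies sets $S_0,\dots,S_{2k}$ in a member of $\mathcal G$, for every $k$. Between consecutive sets, keep two edges for each pair $(S_{2j-1},S_{2j})$ and one connecting edge for every other pair. The union $S_{2j-1}\cup S_{2j}$ contains a cycle through its two kept edges. Paths inside the two sets join this cycle to the connecting edges, at distinct vertices of the cycle.

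Contract each cycle to a triangle, keeping these attachment vertices distinct, and contract the paths between cycles. This shows that $\mathcal G$ contains arbitrarily long chains of triangles in which consecutive triangles share a vertex and all others are disjoint.

Take such a chain with $m+2$ triangles, and delete one unshared vertex from each end triangle. The access graph in Theorem 3 is a subdivision of the resulting graph. ∎

### Proof of Lemma 5

Write $c_i=c_{t,i}$. Condition (1) and $c_i(0)=0$ give $c_i(\nu_i)\le\theta_t$, so $\kappa_i\ge\nu_i$.

Let the leader commit to $S$. The other classes play an independent game, in which we fix any NE. For class $t$, consider the configurations minimizing Rosenthal's potential, all of which are NEs. Among them, choose loads $\nu'$ minimizing $\sum_{i\in S}[\nu'_i-\nu_i]^+$.

Suppose that $\nu'_i>\nu_i$ for some $i\in S$. A follower on $i$ pays $c_i(\nu'_i+1)\ge c_i(y_i+1)\ge\theta_t$. For $j\in A_t\setminus\{i\}$, set $\bar\nu_j=\kappa_j$ if $j\notin S$, and $\bar\nu_j=\nu_j-1$ if $j\in S$. Summing over these resources, (3) gives

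$$\sum_j\bar\nu_j\ge\sum_j\nu_j>\sum_j\nu'_j.$$

Thus, some $j$ has $\nu'_j<\bar\nu_j$. If $j\notin S$, its entry cost is $c_j(\nu'_j+1)\le c_j(\kappa_j)\le\theta_t$. If $j\in S$, it is $c_j(\nu'_j+2)\le c_j(\nu_j)\le\theta_t$.

Moving one follower from $i$ to $j$ therefore does not increase the potential. It strictly decreases the secondary objective, a contradiction. ∎

### Proof of Theorem 6

Take an OSE with loads $\nu$, and let $S$ be an action in its support with the least leader's cost. If (3) holds, Lemma 5 shows that committing to $S$ is optimal. The best pure commitment can be found by enumerating $S$ and its loads, and testing feasibility by Lemma 4 with the table entries as thresholds.

If (3) fails, $\nu$ is determined by:

- the action $S$ and its at most $d$ loads;
- the vector $\kappa$, which has at most $nr+1$ possible values, since it depends only on how the threshold compares with the table entries;
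- the nonnegative integers $\kappa_i-\nu_i$ for $i\in A_1\setminus S$, whose sum is less than $d$.

This gives $I^{O(d)}$ candidates. For each one that is a valid configuration, conditions (1) and (2) and the leader's cost are linear in her strategy and the threshold. Solve these linear programs, and return the best of their solutions and the best pure commitment. ∎

### Proof of Theorem 7

*Mapping.* Take a PARTITION instance with $s_k<X$ for all $k$, as the other instances are trivial. Let $\tau_k=s_k/X$.

The resources are $z,h$ and $a_k,b_k$ for $1\le k\le m$. At congestion $j\ge1$, both $a_k$ and $b_k$ cost the followers $j-\tau_k$. Resource $z$ always costs $1$, while $h$ costs $1$ up to congestion $m$ and $2$ beyond it.

The leader's actions are $S_k=\{z,a_k,b_k\}$, and $\mu_k$ is the probability of $S_k$. When playing $S_k$, she pays $1$ for each of $z,a_k$ that she shares with a follower, and nothing else.

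In case 1, one class has actions $\{z,b_1,\dots,b_m\}$ and the other has actions $\{h,a_1,\dots,a_m\}$. Each has $m$ followers. In case 2, replace each $b_k$ by $m+1$ copies, all belonging to $S_k$. There is one class of $m(m+2)$ followers with access to every resource. In both cases, the number of followers equals the number of resources of types $a$ and $b$.

*If.* Given a solution $U$, let $\mu_k=\tau_k$ for $k\in U$ and $\mu_k=0$ otherwise. Put one follower on each $b$-resource, one on each $a_k$ with $k\notin U$, and $|U|$ on $h$. Everyone pays at most $1$, and all entry costs are at least $1$. This is an NE in which the leader pays zero.

*Only if.* Suppose that the leader pays zero. Then $z$ is empty, and so is every $a_k$ with $\mu_k>0$. Each follower pays at most $1$, since she can obtain this cost on $z$ or, for the second class of case 1, on $h$. Thus, a resource of type $a$ or $b$ with index $k$ holds at most one follower, and holds none if $\mu_k>\tau_k$.

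In case 1, every $b_k$ must be occupied. In case 2, $h$ holds at most $m$ followers, so at most $m$ resources of types $a$ and $b$ are empty, and some copy of every $b_k$ is occupied. In both cases, $\mu_k\le\tau_k$ for all $k$.

If $\mu_k>0$, then $a_k$ is empty, so some follower uses $h$. She pays $1$, and the entry cost of $a_k$ is $1+\mu_k-\tau_k$. Hence, $\mu_k\ge\tau_k$. Every $\mu_k$ therefore equals $0$ or $\tau_k$. Since these probabilities sum to one, their support solves PARTITION. ∎
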